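# Inverse Reinforcement Learning through Value Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies inverse reinforcement learning (IRL) from one trajectory of a deterministic expert, with no model, no simulator and no sample of a non-expert action. We show that continuity of the dynamics in the state makes this problem solvable. The feature expectation of the expert may jump where the expert changes action, but its value cannot. We prove that this condition exactly characterizes the rewards compatible with the data, and we give an algorithm that estimates them with one eigendecomposition. For $\beta$-Hölder dynamics ($\beta\le1$) in dimension $m$, a trajectory of length $N$ and an optional action classifier of error $\epsilon_c$, its error is of order

$$\max\Big\{N^{-\frac{\beta}{2\beta+1}},\ \min\big\{\epsilon_c^{\beta},\,N^{-\frac{2\beta}{2\beta+m+1}}\big\}\Big\}.$$

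A matching lower bound holds in all three regimes.

## 1 Introduction

An expert's choice is informative because other actions were rejected. IRL [2] therefore seems to require knowing what those actions would have done. Existing guarantees obtain this knowledge from a model, from exploratory data, or from an expert who randomizes. Often, however, all that is available is a recording of a competent agent.

The SCIRL algorithm of Klein, Geist, Piot and Pietquin [1] was proposed with this situation in mind. Its analysis needs an estimate of the expert feature expectation for every action. When only expert transitions are available, the missing values are filled in by a heuristic, whose study the authors leave to future work. For finite state spaces, a negative result has since been proved for such data [3].

We determine what one trajectory reveals when the state is continuous. The missing actions are in fact observed, in the limit, on the surface where the expert changes action. Two close states on opposite sides of this surface show the consequences of two actions in almost the same situation, and the expert must be almost indifferent between them. Each point of the surface thus yields a linear equation on the reward.

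We show that these equations are all that can be learnt (Sec. 3.1). We estimate them from the discounted feature sums already used in [1] (Sec. 3.2), bound the error (Sec. 3.3), and prove that no method has a better rate (Sec. 3.4). The dynamics are never estimated and no control problem is solved. Sec. 4 explains when the expert's own reward is recovered, and how to proceed when actions are not recorded.

## 2 Background and Notations

### 2.1 Markov Decision Processes

The state space is $\mathcal S=[0,1]^m$, with the sup norm. The action space $\mathcal A$ is finite and $\gamma\in(0,1)$ is known. Rewards are bounded measurable functions of the state, and policies are deterministic and measurable. We write $|E|$ for the volume of $E\subset\mathcal S$ and $\chi$ for indicator functions.

The dynamics are *continuous* if each action has a positive transition density $p(s'|s,a)$ that is continuous in $(s,s')$. Let $P_av(s)=\int p(s'|s,a)v(s')\,ds'$. For the expert policy $\pi_E$, let $P_Ev(s)=P_{\pi_E(s)}v(s)$, and let $\rho_E$ be the stationary density. The expert's value for a reward $\mathcal R$ is $v_{\mathcal R}=(I-\gamma P_E)^{-1}\mathcal R$. Transitions never charge null sets, so we ignore them: $\pi_E$ is optimal for $\mathcal R$ when $P_Ev_{\mathcal R}=\max_aP_av_{\mathcal R}$ almost everywhere (a.e.).

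Let $\mathcal S_a$ be the set of states all of whose neighborhoods meet $\{\pi_E=a\}$ in positive volume. These closed sets cover $\mathcal S$, and $s\in\mathcal S_{\pi_E(s)}$ a.e. A *switch* is a triple $(z,a,b)$ with $a\ne b$ and $z\in\mathcal S_a\cap\mathcal S_b$. No regularity of the sets $\mathcal S_a$ is assumed.

### 2.2 Features and Data

Let $\phi:\mathcal S\to\mathbb R^d$ be a known measurable feature vector, of Euclidean norm at most 1, and let $\mathcal R_\theta=\theta^\top\phi$. The expert is optimal for $\mathcal R_{\theta_E}$, with $\|\theta_E\|=1$. We use the feature expectation from the next state on:

$$\nu(s,a)=\mathbb E\Big[\sum_{t\ge1}\gamma^{t-1}\phi(S_t)\,\Big|\,S_0=s,A_0=a,\pi_E\Big],\qquad \nu(s)=\nu(s,\pi_E(s)).$$

The feature expectation of [1] is $\phi(s)+\gamma\nu(s,a)$, and $\theta^\top\nu(s,a)=P_av_{\mathcal R_\theta}(s)$.

The learner observes one expert trajectory $(s_t,a_t)_{1\le t\le N}$, with $N\ge6$ and an arbitrary initial law. It may also be given a fixed classifier $\pi_c$ such that $\mathbb P_{s\sim\rho_E}(\pi_c(s)\ne\pi_E(s))\le\epsilon_c$. Since the initial law is arbitrary, $\pi_c$ can be trained on an earlier part of the same recording. The case $\epsilon_c=1$ amounts to having no classifier.

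## 3 Value Matching for Inverse Reinforcement Learning

### 3.1 Compatible Rewards

Without assumptions on the dynamics, every reward explains the data, since all actions might have the same effect as the expert's. Continuity changes this.

**Theorem 1.** *Let the dynamics be continuous. For any reward $\mathcal R$, the following are equivalent.*

1. *Some policy, optimal for $\mathcal R$ under some continuous dynamics with finitely many actions, has the state transition kernel $P_E$ a.e.*
2. *$P_Ev_{\mathcal R}$ is a.e. equal to a continuous function.*
3. *$P_av_{\mathcal R}(z)=P_bv_{\mathcal R}(z)$ for every switch $(z,a,b)$.*
4. *$\pi_E$ is optimal for $\mathcal R$ under continuous dynamics $p'$ with $p'(\cdot|s,\pi_E(s))=p(\cdot|s,\pi_E(s))$ for a.e. $s$.*

*Proof.* Write $v=v_{\mathcal R}$. Clearly (4) implies (1). Under (1), the other policy has value $v$ a.e. Its optimality gives $P_Ev=\max_aP'_av$ a.e., and this maximum is continuous. This is (2).

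If $P_Ev=F$ a.e. with $F$ continuous, then $F=P_av$ on a dense subset of $\mathcal S_a$, hence on $\mathcal S_a$. This gives (3). Conversely, under (3), setting $F=P_av$ on each closed set $\mathcal S_a$ defines a continuous function, equal to $P_Ev$ a.e.

It remains to derive (4) from (2). If $v$ is a.e. constant, take $p'=p$. Otherwise $\min F>\operatorname{ess\,inf}v$, because $p$ is bounded below by a positive constant. Positive continuous densities are $L^1$-dense among densities, so one of them, $\eta$, satisfies $\bar v:=\int v\eta<\min F$. Define

$$e_a=(P_av-F)_+,\qquad \lambda_a=\frac{e_a}{e_a+F-\bar v},\qquad p'(\cdot|s,a)=(1-\lambda_a(s))\,p(\cdot|s,a)+\lambda_a(s)\,\eta .$$

These dynamics are continuous. Since $\lambda_a=0$ on $\mathcal S_a$, the expert's kernel and value are unchanged a.e. Finally $P'_av=P_av-e_a\le F$, so the expert is optimal. □

We call these rewards *compatible*. By (4), no amount of expert data can exclude one. By (2), compatibility depends only on the observed Markov chain. The target of IRL is therefore the subspace

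$$V=\{\theta\in\mathbb R^d:\ \theta^\top(\nu(z,a)-\nu(z,b))=0\text{ for every switch }(z,a,b)\},$$

which contains $\theta_E$. The error of an estimate $\hat V$ is $\ell(\hat V,V)=\|\Pi_{\hat V}-\Pi_V\|\le1$, the operator norm of the difference of the orthogonal projectors. For two lines, it is the sine of their angle.

### 3.2 General Algorithm

Let $n=\lfloor N/6\rfloor$, $I=\{n+1,\dots,2n\}$ and $I'=\{4n+1,\dots,5n\}$. For $t\in I\cup I'$, the observed return is $G_t=\sum_{j=1}^n\gamma^{j-1}\phi(s_{t+j})$.

Let $\kappa$ be a negative power of 2, and let $\mathcal D_\kappa$ be the finite family of cubes in $\mathcal S$ with vertices in $\kappa\mathbb Z^m$. For a cube $D$, a set $H\subset\mathcal S$ and a bandwidth $h$, the kernel

$$k(s,s')=h^{-m}\chi_{\{s\in D\cap H,\ s'\in D\setminus H,\ \|s-s'\|\le h\}},\qquad q=\iint k,$$

selects close pairs on opposite sides of the boundary of $H$. Given $B\subset\mathcal A$, we use it in one of two ways.

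The *pair version* takes $H=\{\pi_E\in B\}$. Membership in $H$ is known at the observed states, so we can compute

$$T=\frac1{n^2}\sum_{t\in I,\,t'\in I'}k(s_t,s_{t'})(G_t-G_{t'}),\qquad W=\frac1{n^2}\sum_{t\in I,\,t'\in I'}k(s_t,s_{t'}).\tag{1}$$

The *classifier version* takes $H=\{\pi_c\in B\}$ and

$$T=\frac1n\sum_{t\in I}g(s_t)G_t,\qquad g(s)=\int\big(k(s,s')-k(s',s)\big)\,ds',\qquad W=q.\tag{2}$$

---

**Algorithm 1**: IRL through value matching

***Given*** the trajectory, the parameters $\kappa$, $h$ and $\beta$, and possibly $\pi_c$;

***Compute*** $\hat J_{D,B}=T/(W+h)$ for each $D\in\mathcal D_\kappa$ and $B\subset\mathcal A$, using Eq. (1) or Eq. (2);

***Output*** the span $\hat V$ of the eigenvectors of $\sum_{D,B}\hat J_{D,B}\hat J_{D,B}^\top$ with eigenvalue at most $h^\beta$.

---

### 3.3 Analysis

For some $\beta\in(0,1]$ and $L>1$, assume that

$$L^{-1}\le p\le L,\qquad |p(s'|s,a)-p(x'|x,a)|\le L\big(\|s-x\|^\beta+\|s'-x'\|^\beta\big).\tag{3}$$

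Then $L^{-1}\le\rho_E\le L$, and $\rho_E$ and each $\nu(\cdot,a)$ are $\beta$-Hölder.

A uniform bound also needs a measure of the size of the jumps. We say that they are *$\kappa$-visible* if, for every unit vector $u\perp V$, there are $D\in\mathcal D_\kappa$ and $B\subset\mathcal A$ such that $E=D\cap\{\pi_E\in B\}$ satisfies

$$|E|\ge\kappa,\qquad|D\setminus E|\ge\kappa,\qquad u^\top(\nu(s)-\nu(s'))\ge\kappa\ \text{ for a.e. }s\in E,\ s'\in D\setminus E.\tag{4}$$

This condition excludes no problem.

**Lemma 1.** *Under continuous dynamics, the jumps are $\kappa$-visible for all small enough $\kappa$.*

*Proof.* A unit vector $u\perp V$ is not in $V$, so some switch has $u^\top\nu(z,a)>u^\top\nu(z,b)$. Take $B=\{a':u^\top\nu(z,a')\ge u^\top\nu(z,a)\}$. Let $D$ be a small cube with dyadic vertices that is a neighborhood of $z$ in $\mathcal S$. Both volumes in Eq. (4) are positive by the definition of a switch, and the gap is positive by continuity. The same $D$ and $B$ work near $u$ with half the gap. Compactness of the unit sphere of $V^\perp$ concludes. □

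From now on, $c$ and $C$ denote positive constants depending only on $(m,d,|\mathcal A|,\gamma,\beta,L,\kappa)$. Define

$$h_*=\max\Big\{N^{-\frac1{2\beta+1}},\ \min\big\{\epsilon_c,\,N^{-\frac2{2\beta+m+1}}\big\}\Big\}.$$

**Theorem 2.** *Assume Eq. (3) and $\kappa$-visible jumps. Run Alg. 1 with $h=Kh_*$, where $K\ge1$ is a large enough constant depending on the same parameters. Use the classifier version if $\epsilon_c\le N^{-2/(2\beta+m+1)}$, and the pair version otherwise. Then*

$$\mathbb E[\ell(\hat V,V)]\le C\,h_*^\beta .$$

The proof uses two lemmas. The first provides enough pairs across any boundary, however irregular.

**Lemma 2.** *If $h\le1$, then $q\ge2^{-m-1}|D\cap H|\,|D\setminus H|\,h$.*

*Proof.* Let $r=\lceil1/h\rceil\le2/h$. For $x\in D\cap H$ and $y\in D\setminus H$, put $x_i=x+i(y-x)/r$. For some $0\le i<r$, the pair $(x_i,x_{i+1})$ lies in $\{k>0\}$, a set of volume $h^mq$. Each linear map $(x,y)\mapsto(x_i,x_{i+1})$ has determinant $r^{-m}$. Summing over $i$ gives $|D\cap H|\,|D\setminus H|\le r^{m+1}h^mq$. □

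**Lemma 3.** *Suppose the chain is stationary. Let $Y_t$ be either 1 or a fixed coordinate of $G_t$. For every $w\in L^2(\mathcal S)$,*

$$\operatorname{Var}\Big(\frac1n\sum_{t\in I}w(s_t)Y_t\Big)\le\frac Cn\|w\|_2^2 .$$

*Proof.* By Eq. (3), $P_E$ contracts oscillations by the factor $\alpha=1-1/L$, and $\|P_Ew\|_\infty\le L\|w\|_1$. Fix $j\ge1$ and a function $|f|\le1$, and let $X_t=w(s_t)f(s_{t+j})$.

Covariances at lags $l\le j$ are at most $L\|w\|_2^2$ in absolute value. For $l>j$, we have $\mathbb E[X_{t+l}|s_1,\dots,s_{t+j}]=P_E^{l-j}(wP_E^jf)(s_{t+j})$. This is within $2L\alpha^{l-j-1}\|w\|_1$ of its mean, so the covariance is at most $2L^2\alpha^{l-j-1}\|w\|_2^2$ in absolute value.

The average of the $X_t$ thus has standard deviation at most $C\sqrt{j/n}\,\|w\|_2$. Taking $f=1$ treats $Y_t=1$. For $G_t$, take $f$ to be a coordinate of $\phi$ and sum over $j$ with weights $\gamma^{j-1}$. □

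*Proof of Theorem 2.* Since $\ell\le1$, we may assume that $h$ is below any fixed positive constant. The algorithm only uses the blocks $(s_t)_{n<t\le3n}$ and $(s_t)_{4n<t\le6n}$. Their joint law is within $2\alpha^n\le Ch^\beta$ in total variation of that of two independent stationary blocks. We work under the latter law.

*Step 1: fluctuations.* Fix $D$ and $B$. The marginals $k_1(s)=\int k(s,s')ds'$ and $k_2(s')=\int k(s,s')ds$ are at most $2^m$ and have integral $q$. Hence $\|k_1\|_2^2+\|k_2\|_2^2\le Cq$, while $\|k\|_2^2=qh^{-m}$.

In the classifier version, $W$ is deterministic and $g=k_1-k_2$. Lemma 3 bounds the variance of each coordinate of $T$ by $Cq/n$.

In the pair version, $W$ and the coordinates of $T$ are combinations of at most two statistics of the form $U=n^{-2}\sum k(s_t,s_{t'})Y_tY'_{t'}$, with $Y$ and $Y'$ as in Lemma 3. Given the second block, Lemma 3 applies with $w(s)=n^{-1}\sum_{t'}k(s,s_{t'})Y'_{t'}$. Applying it again to $w(s)$ gives

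$$\mathbb E[w(s)^2]\le Ck_1(s)^2+\frac Cn\int k(s,s')^2ds'.$$

The conditional mean of $U$ given the second block also has the form of Lemma 3, with a weight bounded by $Ck_2$. The law of total variance yields $\operatorname{Var}U\le Cq/n+Cq/(n^2h^m)$.

By the choice of $h$, in both versions all these variances are at most $Cqh^{2\beta+1}\le C(q+h)^2h^{2\beta}$. Moreover $L^{-2}q\le\mathbb EW\le L^2q$. With $\bar J_{D,B}=\mathbb ET/(\mathbb EW+h)$, we have

$$\hat J_{D,B}-\bar J_{D,B}=\frac{(T-\mathbb ET)-\hat J_{D,B}(W-\mathbb EW)}{\mathbb EW+h}.$$

In the pair version $\|\hat J_{D,B}\|\le2/(1-\gamma)$, and in the classifier version the second term vanishes. Therefore

$$\mathbb E\|\hat J_{D,B}-\bar J_{D,B}\|^2\le Ch^{2\beta}.\tag{5}$$

*Step 2: means.* We have $\mathbb E[G_t|s_t]=\nu(s_t)+O(\gamma^n)$ and $\gamma^n\le Ch^\beta$. In both versions,

$$\mathbb ET=\iint k(s,s')\,\omega(s,s')\,(\nu(s)-\nu(s'))\,ds\,ds'+O(h^\beta q),\qquad L^{-2}\le\omega\le L^2.\tag{6}$$

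For pairs, $\omega=\rho_E(s)\rho_E(s')$. For the classifier, the integrand is initially $k(s,s')(\rho_E(s)\nu(s)-\rho_E(s')\nu(s'))$. Replacing $\rho_E(s')$ by $\omega=\rho_E(s)$ costs $O(h^\beta q)$.

*Step 3: compatible directions.* Let $u\in V$ be a unit vector. Then $u^\top\nu$ is a.e. equal to a function $F$ that coincides with $u^\top\nu(\cdot,a)$ on each $\mathcal S_a$.

We claim that $|F(s)-F(s')|\le C\|s-s'\|^\beta$. Pick $\mathcal S_a\ni s$ and move to the last point of the segment $[s,s']$ that lies in $\mathcal S_a$. If this point is not $s'$, it belongs to a closed set $\mathcal S_b$ that also contains later points, and we repeat with $b$. No action is used twice, and each move changes $F$ by at most $C\|s-s'\|^\beta$. This proves the claim. Eq. (6) now gives

$$|u^\top\bar J_{D,B}|\le Ch^\beta\quad\text{for all }D,B.\tag{7}$$

*Step 4: other directions.* Let $u\perp V$ be a unit vector, and take $D,B,E$ from Eq. (4). Let $e$ be the volume of the symmetric difference of $D\cap H$ and $E$. In the pair version $e=0$, and in the classifier version $e\le L\epsilon_c\le Lh/K$.

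For small $h$ we have $e\le\kappa/2$, so Lemma 2 gives $q\ge ch$. Pairs with an endpoint in the symmetric difference have $k$-mass at most $2^{m+1}e$, and Eq. (4) applies to the others. Hence

$$u^\top\mathbb ET\ge\kappa L^{-2}q-Ce-Ch^\beta q.$$

The constants in these two bounds do not depend on $K\ge1$. For $K$ large and $h$ small, the right-hand side is at least $c(q+h)$, so

$$u^\top\bar J_{D,B}\ge c.\tag{8}$$

*Step 5: the eigenspace.* Let $\hat J$ and $\bar J$ be the matrices with rows $\hat J_{D,B}^\top$ and $\bar J_{D,B}^\top$, and let $J_0=\bar J\,\Pi_{V^\perp}$. By Eq. (8), $J_0$ has kernel $V$ and its nonzero singular values are at least $c$. By Eqs. (5) and (7), $Z=\hat J-J_0$ satisfies $\mathbb E\|Z\|^2\le Ch^{2\beta}$.

Outside an event of probability at most $Ch^\beta$, we thus have $\|Z\|\le h^{\beta/2}<c/2$. Singular values move by at most $\|Z\|$. Hence $\dim\hat V=\dim V$, and $\|\hat Ju\|\le\|Z\|$ for every unit $u\in\hat V$. It follows that $c\operatorname{dist}(u,V)\le\|J_0u\|\le2\|Z\|$, that is, $\ell(\hat V,V)\le2\|Z\|/c$. Taking expectations concludes. □

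For Lipschitz dynamics and no classifier, the rate is $N^{-1/3}$ up to dimension three and $N^{-2/(m+3)}$ beyond. Any classifier of error $O(N^{-1/3})$ restores the exponent $1/3$ in every dimension, although the constant still depends on $m$.

Like Theorem 1 of [1], this bound turns a classification error into a guarantee on a reward. It has no term for the unobserved actions. Any unit vector $\hat\theta\in\hat V$ is within $\ell$ of $V$. By Theorem 1, the expert is therefore $2\ell/(1-\gamma)$-optimal for $\mathcal R_{\hat\theta}$ under dynamics that generate the same data.

### 3.4 A Matching Lower Bound

**Theorem 3.** *Let $d\ge2$, $|\mathcal A|\ge2$, $\kappa\le1/32$ and $L\ge L_0$, where $L_0$ depends only on $m$. Let $\epsilon_c\in[0,1]$. For every estimator there is a problem satisfying the assumptions of Theorem 2 on which*

$$\mathbb E[\ell(\hat V,V)]\ge h_*^\beta/512 .$$

*Proof.* We take $d=2$ and $\mathcal A=\{-1,1\}$. The general case follows by adding null features and duplicate actions. Put $h=h_*/8$ and $\delta=h^\beta/16$. Write $s=(x,z)$ with $x\in[0,1]$, and define

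$$y=\frac{x-1/2}{h},\qquad\bar y=\max\{-1,\min\{1,y\}\},\qquad\psi(y)=\min\{1,(2-|y|)_+\}.$$

*The expert.* If $h_*=N^{-1/(2\beta+1)}$, which we call the flat case, let $\xi\equiv0$. This always applies when $m=1$. Otherwise, draw independent uniform variables $U_j\in[0,1]$ for $j\in\mathbb Z^{m-1}$, and let

$$\xi(z)=4\operatorname{dist}\Big(\sum_j\psi\big(2\|z/h-j\|\big)U_j,\ \mathbb Z\Big)-1 .$$

At each $z$, some coefficient equals 1 and at most $2^{m-1}$ are nonzero. So $\xi(z)$ is uniform on $[-1,1]$, and $h\xi$ is Lipschitz with a constant depending only on $m$. Points $z$ at distance at least $2h$ involve disjoint sets of variables $U_j$.

Let $w(s)=h(y-\xi(z))$, $\pi_E=\operatorname{sign}w$ and $\pi_c=\operatorname{sign}y$.

*Two hypotheses.* Let $\phi_1=\sin(16\pi x)\chi_{\{3/4\le x\le7/8\}}$ and $\phi_2=\sin(16\pi x)\chi_{\{x\ge7/8\}}$. They are Lipschitz and vanish outside $O=\{x\ge3/4\}$. They have mean zero, and $\int\phi\phi^\top$ is $1/16$ times the identity. Under hypothesis $i\in\{0,1\}$, let $s_1$ be uniform and $p(s'|s,a)=1+f(s,a)^\top\phi(s')$, with

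$$f_1(s,a)=\tfrac14\min\{aw(s),0\}+i\delta\big(a-\bar y+2\psi(y)\xi(z)\big),\qquad f_2(s,a)=a/2 .$$

The density lies in $[1/2,3/2]$. The factor multiplying $\delta$ is bounded by 4 and is $O(1/h)$-Lipschitz, so Eq. (3) holds for some $L_0(m)$. Along the expert's actions,

$$f(s,\pi_E(s))=\big(i\,b(s),\ \pi_E(s)/2\big),\qquad b=\delta(\pi_E-\bar y+2\psi\xi).$$

Here $|b|\le4\delta$, and $b=0$ when $|y|\ge2$, in particular on $O$. Thus $\nu$ is constant on $O$, and

$$\nu(s,a)=\int p(s'|s,a)\big(\phi(s')+\gamma\nu(s')\big)ds'=\text{constant}+f(s,a)/16 .$$

For $\theta_i=(1,-2i\delta)$, the function $\theta_i^\top\nu(s,a)$ depends on $a$ only through $\min\{aw(s),0\}$. So the expert is optimal for $\theta_i$, and its action is the only optimal one when $w\ne0$. Every jump is proportional to $(2i\delta,1)$. Hence $V_i=\mathbb R\theta_i$ whatever $\xi$ is, and $\ell(V_0,V_1)\ge\delta$.

Eq. (4) holds with $D=\mathcal S$: both volumes are at least $3/8$, and the gap is at least $(1-16\delta^2)/(16\sqrt{1+4\delta^2})\ge1/32$. The classifier is exact in the flat case. Otherwise it errs only where $|y|\le1$. There $\rho_E=1$, so its error is at most $2h\le\epsilon_c$.

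*Reduction to independent data.* Draw $X_1,\dots,X_N$ independently and uniformly in $\mathcal S$, and let $A_t=\pi_E(X_t)$. Given $X$ and $\xi$, draw independent signs $Y_t$ of mean $i\,b(X_t)$.

Set $s_1=X_1$. If $X_{t+1}\notin O$, set $s_{t+1}=X_{t+1}$. Otherwise draw $s_{t+1}$ in $O$ from the density $4(1+Y_t\phi_1+A_t\phi_2/2)$. Since $\pi_E$ and $b$ are constant on $O$, the sequence $(s_t,A_t)$ has the law of the expert trajectory. This construction uses neither $i$ nor $\xi$. It therefore suffices to compare the laws $\mathbb P_0$ and $\mathbb P_1$ of $(X,A,Y)$, averaged over $\xi$.

*Divergence.* The law of $(X,A)$ is the same under both hypotheses, and under $\mathbb P_0$ the $Y_t$ are independent fair signs. A sign of mean $b$ has Kullback–Leibler divergence at most $b^2\le16\delta^2$ from a fair one. Call $t$ *active* if $|y(X_t)|<2$. In the flat case, counting active indices gives

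$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le16\delta^2\cdot4Nh\le1/16.$$

In the other case, we have $\mathbb E[b(X_t)|X_t,A_t]=0$. Indeed, if $|y|<1$, then $A_t$ tells on which side of $y$ the uniform variable $\xi$ lies. Its conditional mean is $(y-A_t)/2$, which cancels $A_t-\bar y$. If $|y|\ge1$, then $A_t=\bar y$ and $\xi$ has conditional mean zero.

Call an active index *crowded* if another active point has its $z$-coordinate within $2h$. Given $X$, the pair $(A_t,Y_t)$ of an active but uncrowded index is independent of all the other pairs, because it involves its own variables $U_j$. So, given $(X,A)$, all uncrowded signs are independent and fair under $\mathbb P_1$, and independent of the crowded ones. The crowded signs follow a mixture of product laws. By convexity of the divergence,

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le16\delta^2\,\mathbb E[\#\text{crowded}]\le16\delta^2N^2(4h)^{m+1}\le N^2h_*^{2\beta+m+1}/16\le1/16 .$$

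In both cases, Pinsker's inequality bounds the total variation distance by $1/2$. By the triangle inequality for $\ell$, the two averaged risks sum to at least $\delta/2$. For some $i$ and $\xi$, the risk is thus at least $\delta/4\ge h_*^\beta/512$. □

## 4 From Compatible Rewards to the Expert's Reward

### 4.1 When $V$ Is a Line

The subspace $V$ equals $\mathbb R\theta_E$ exactly when the jumps have rank $d-1$. The following example shows that this is an ordinary situation.

Let $m\ge2$, and let $p(\cdot|s,a)$ be a Gaussian of fixed covariance, centered at $M(s,a)$ and conditioned on $\mathcal S$. Suppose that each $M(\cdot,a)$ is Lipschitz and injective, that $M(s,a)\ne M(s,b)$ for $a\ne b$, and that $\pi_E$ is not a.e. constant.

A finite set cannot disconnect $\mathcal S$, so there are infinitely many switches. Gaussians with distinct centers are linearly independent on $\mathcal S$, and $\mathcal R\mapsto v_{\mathcal R}$ is a bijection. Condition (3) of Theorem 1 therefore contains infinitely many independent linear equations, all satisfied by the expert's reward. Select $d-1$ of them and let $\phi_1$ be this reward. Their determinant on $(\phi_2,\dots,\phi_d)$ is a nonzero continuous polynomial. Hence $V$ is a line for an open dense set of such features, for every $d$.

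### 4.2 Choosing the Sign

Since $V$ is a subspace, continuity alone cannot distinguish $\theta_E$ from $-\theta_E$. Differentiability can, because a maximum of smooth functions has only convex kinks.

**Proposition 1.** *In the setting of Theorem 2, suppose that $V=\mathbb R\theta_E$ and that $p$ is continuously differentiable. Let $F_a=\theta_E^\top\nu(\cdot,a)$, and suppose that $\nabla F_a(z)\ne\nabla F_b(z)$ at some switch interior to $\mathcal S$. Then the trajectory yields an estimate with $\|\hat\theta-\theta_E\|=O_{\mathbb P}(h_*^\beta)$ as $N\to\infty$.*

*Proof.* Let $\eta=1/\lceil\log N\rceil$. For a function $F$, consider the quantities

$$\eta^{-1}\big(F(s+\eta e_j)+F(s-\eta e_j)-2F(s)\big)$$

over all coordinate vectors $e_j$ and all $s$ with $s\pm\eta e_j\in\mathcal S$. Let $\Gamma(F)$ be the sum of their supremum and their infimum, so that $\Gamma(-F)=-\Gamma(F)$.

Take $F=\max_aF_a$. Bounding $F$ below by a function $F_a$ that attains the maximum at $s$ shows that the infimum is at least $-o(1)$. At the given switch, using $F_a$ on one side and $F_b$ on the other shows that the supremum is at least $\max_j|\partial_jF_a(z)-\partial_jF_b(z)|-o(1)$. Hence $\liminf\Gamma(F)>0$.

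Let $\hat\nu$ average the returns $G_t$, $t\in I$, over the cells of a grid of side $\eta^2$. There are polylogarithmically many cells, each of stationary mass at least $\eta^{2m}/L$. By Lemma 3 and Chebyshev's inequality, with probability tending to one, every average is within $\eta^2$ of the $\rho_E$-weighted mean of $\nu$ on its cell. By Theorem 2, with probability tending to one, a unit vector $u\in\hat V$ is also within $\eta^2$ of $\pm\theta_E$.

As $F$ is Lipschitz, we then have $u^\top\hat\nu=\pm F+O(\eta^2)$ uniformly, so $\Gamma(u^\top\hat\nu)=\pm\Gamma(F)+O(\eta)$. Thus $\hat\theta=u\operatorname{sign}\Gamma(u^\top\hat\nu)$ has the right sign with probability tending to one, and Theorem 2 gives the rate. □

This recovers the expert's own reward, so the result transfers. Under any dynamics on $\mathcal S$, a policy optimal for $\mathcal R_{\hat\theta}$ loses at most $2\|\hat\theta-\theta_E\|/(1-\gamma)$ in true value, from every state.

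### 4.3 Learning from States Only

The classifier can be replaced by a coarse regression of the returns on the states. Let $\hat\nu$ be a fixed estimate with $|\{\|\hat\nu-\nu\|\ge\kappa/4\}|\le\epsilon_\nu$. In Eq. (2), use the sets $H=\{u'^\top\hat\nu\ge\tau'\}$. Here $(u',\tau')$ ranges over a finite net that approximates every unit vector $u$ and every $|\tau|\le1/(1-\gamma)$, in the sense that $\|u-u'\|/(1-\gamma)+|\tau-\tau'|\le\kappa/4$.

Only Step 4 of the proof of Theorem 2 depends on the choice of the sets $H$. In that step, take $\tau$ in the middle of the gap of Eq. (4). The corresponding $H$ agrees with $E$ on $D$ outside a volume $\epsilon_\nu$. With $h=K\max\{N^{-1/(2\beta+1)},\epsilon_\nu\}$, we obtain $\mathbb E[\ell(\hat V,V)]\le Ch^\beta$ without observing any action.

## 5 Related Works

The problem, and the use of returns along a single trajectory, come from [1]. The heuristic proposed there assigns to each unobserved action $\gamma$ times the expert's return $\hat\mu_t$. With the hinge loss of [1], the objective becomes an average of the terms $(1-(1-\gamma)\theta^\top\hat\mu_t)_+$ plus a quadratic penalty. Its minimizer is a nonnegative combination of the returns. Now shift and rescale the features of hypothesis 1 in Sec. 3.4 to make them nonnegative. This leaves $V=\mathbb R(1,-2\delta)$ unchanged, while the heuristic can only output nonnegative weights. It is therefore inconsistent in general.

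Lazzati, Mutti and Metelli [3] study compatible rewards in finite offline IRL, and give a negative result for data from a deterministic expert alone. Theorem 1 computes the analogue of their super-feasible set under continuous dynamics. Conditional choice methods [4, 5] can use expert data alone, but their expert randomizes over the actions. The fast rates of [6] concern entropy-regularized IRL with access to the MDP, and the continuous-state guarantees of [7] use the transitions of every action. Unknown dynamics have also been studied in linear-quadratic models [8, 9]. We know of no earlier consistency result, or minimax rate, for a deterministic expert under unknown nonparametric dynamics with expert data only.

Several ingredients are classical:

- Comparing outcomes across a decision boundary is the regression discontinuity design [10]. Reading preferences from marginal cases is the idea of outcome tests [11], and the term value matching comes from optimal stopping [12].
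- The weights in Eq. (2) resemble the local averages of a known decision rule used in [13]. One-dimensional rates for averages over a hypersurface appear in [14].
- Estimators built on close pairs, and lower bounds in which isolated observations carry no information, appear in [15, 16]. The proof of Theorem 3 adapts the latter idea to a random decision boundary.
- Lemma 2 is a standard chaining argument for nonlocal Poincaré inequalities, in the spirit of [17].

## 6 Conclusion

Under continuous dynamics, the trajectory of a deterministic expert constrains the reward exactly through the continuity of the expected next value. The compatible linear rewards can be estimated at the minimax rate from that trajectory alone. Under the conditions of Sec. 4, the expert's own reward is recovered up to scale.

The analysis assumes state-dependent rewards, exact optimality and positive transition densities, and its constants may be exponential in $m$ and $|\mathcal A|$. Optimal rates for $\beta>1$, where a jump must be separated from a kink, remain open, as does the case of deterministic dynamics.
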